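# The Price of Low Bias in Non-parametric Differentially Private Estimates of the Median

Claude

*Autonomous unpublished manuscript*

## Abstract

Accurate differentially private estimators of the median tend to be biased, and the bias does not average out when estimates for many small areas are combined. Drechsler, Globus-Harris, McMillan, Sarathy and Smith asked whether this bias is necessary. We determine the trade-off between bias and accuracy up to constant factors.

Consider an odd number $n$ of i.i.d. observations in $[0,1]$ under $\rho$-concentrated differential privacy, with $\rho\le1$ and $n\sqrt\rho$ above a constant. Require that, for every continuous population, the mean of the estimator lie within $\beta\le1$ standard errors of the mean of the sample median. At every population whose density is bounded above and below between its quartiles, the least root mean squared error due to privacy then has order

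$$\frac1{n\sqrt\rho}\sqrt{1+\frac{\min\{n,\ln(e/\beta)\}}{n\rho}}.$$

An explicit estimator attains this rate under pure differential privacy. We also show that post-processing Gaussian noisy counts, such as a noisy CDF, can be exponentially worse. When $n$ has order $1/\rho$ and $\beta\ge e^{-n}$ is small, its error grows at least like a power of $1/\beta$, while the optimal error grows like $\sqrt{\ln(1/\beta)}$.

## 1 Introduction

Statistical agencies publish medians for thousands of small areas, and users routinely average these figures. Independent noise shrinks under averaging, but systematic error does not. A bias that is harmless in one table cell can therefore dominate an aggregate.

Drechsler et al. (2021) met this problem when they developed non-parametric differentially private (DP) confidence intervals for the median. Their methods had a bias that depended on the population. The only unbiased method they tried, based on smooth sensitivity, was among the least accurate. They left open whether accurate non-parametric private medians must be biased. They also suggested that the noisy CDF values released by three of their algorithms might be used to reduce the bias.

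This paper addresses both points. The sample median is itself biased, so we study the bias that privacy adds. We measure it in standard errors of the sample median, take the worst case over continuous populations, and call the result the *bias ratio*. We measure accuracy at *regular* populations, whose density is bounded above and below between the quartiles. A truncated log-normal distribution is an example.

We assume i.i.d. data in a known bounded interval, an odd sample size $n$, and $\rho$-concentrated DP with $\rho\le1$ and $n\sqrt\rho$ above a constant. With no constraint on bias, a privacy error of order $1/(n\sqrt\rho)$ is attainable. Our findings are as follows.

- **For small budgets, this accuracy forces bias.** If $n\rho$ is small, it forces a bias ratio above one. Bringing the ratio down to one multiplies the error by order $1/\sqrt{n\rho}$.
- **The necessary bias falls exponentially with the size of the area.** If $\rho$ is small and $n\rho\ge1$, the least bias ratio compatible with error $O(1/(n\sqrt\rho))$ is $e^{-\Theta(n\rho)}$.
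- **Adding no bias costs error of order $1/(n\rho)$.** The poor accuracy of smooth sensitivity is therefore shared, in order of magnitude, by every unbiased estimator.
- **Gaussian noisy counts are a poor basis for removing bias.** Let $n$ have order $1/\rho$. Ask that the added bias stay below the sampling error in every aggregate of $K$ areas, for large $K\le e^n$. The best estimator pays a factor of order $\sqrt{\ln K}$ in error. Any function of an area's Gaussian noisy counts pays at least $K^c$, for a constant $c>0$, even if the counts are chosen adaptively.

Section 2 gives definitions and reviews earlier work. Section 3 states the results and explains the lower bounds. Section 4 describes the optimal estimator, and Section 5 concludes. Complete proofs are in the Appendix.

## 2 Preliminaries

### 2.1 Differential Privacy

Two datasets in $[0,1]^n$ are neighbors if they differ in one record. An estimator is a measurable randomized map $M:[0,1]^n\to\mathbb R$. It is $\varepsilon$-DP if, on neighboring datasets, the probabilities of every event differ by a factor of at most $e^\varepsilon$ (Dwork et al., 2006).

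**Definition 2.1** (Bun and Steinke, 2016). $M$ satisfies $\rho$-*concentrated differential privacy* ($\rho$-CDP) if $D_\alpha(M(d)\|M(d'))\le\rho\alpha$ for all neighbors $d,d'$ and all $\alpha>1$, where $D_\alpha$ is the Rényi divergence.

**Lemma 2.1** (Bun and Steinke, 2016). *An $\varepsilon$-DP estimator is $\varepsilon^2/2$-CDP. If $M$ is $\rho$-CDP and $d,d'$ differ in $k$ records, then $D_\alpha(M(d)\|M(d'))\le k^2\rho\alpha$ for all $\alpha>1$.*

### 2.2 Bias and Error for the Median

Let $n=2m-1$. Write $d_{(i)}$ for the order statistics of $d$, so that $\mathrm{med}(d)=d_{(m)}$. Call a population *continuous* if it has no atoms. For $d\sim P^n$, let $\mu_n(P)$ and $\sigma_n(P)$ be the mean and standard deviation of $\mathrm{med}(d)$. We write $\|Z\|_r=(\mathbb E|Z|^r)^{1/r}$.

**Definition 2.2.** The *bias ratio* of $M$ and its *privacy error* at $P$ are

$$\mathrm{br}(M)=\sup_{P}\frac{|\mathbb E M(d)-\mu_n(P)|}{\sigma_n(P)},\qquad \mathrm{err}(M,P)=\|M(d)-\mathrm{med}(d)\|_2 .$$

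The supremum is over continuous populations on $[0,1]$. Expectations cover both $d\sim P^n$ and the randomness of $M$.

The bias ratio governs aggregation. Take any weighted sum of estimates from $K$ independent samples of size $n$. By Cauchy–Schwarz, its added bias is at most $\mathrm{br}(M)\sqrt K$ times the standard error of the same sum of sample medians. Equal weights and identical populations show that this bound is sharp. So the added bias never exceeds the sampling error exactly when $\mathrm{br}(M)\le K^{-1/2}$.

**Definition 2.3.** For $\Lambda\ge1$, a continuous population on $[0,1]$ is $\Lambda$-*regular* if its quantile function $Q$ satisfies $|u-v|/\Lambda\le|Q(u)-Q(v)|\le\Lambda|u-v|$ for all $u,v\in[1/4,3/4]$.

Set $Q(0)=0$ and $Q(1)=1$. Since $Q$ takes values in $[0,1]$, regularity implies

$$|Q(u)-Q(v)|\le7\Lambda|u-v|\qquad\text{for }u\in[0,1],\ v\in[0.4,0.6].\tag{1}$$

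### 2.3 Related Work

Nissim, Raskhodnikova and Smith (2007) introduced smooth sensitivity, which gives an unbiased private sample median. Bun and Steinke (2019) applied it to trimmed means. Tzamos, Vlatakis-Gkaragkounis and Zadik (2020) found optimal rates for private medians with no constraint on bias.

The closest lower bound is due to Asi and Duchi (2020). They bound the error of unbiased $\varepsilon$-DP mechanisms by a local modulus of continuity. For the median of evenly spread data this has order $1/(n\varepsilon)$, so it does not separate biased from unbiased estimators. They also show that the smooth Laplace mechanism is statistically efficient only if $\varepsilon\gg n^{-1/4}$, up to logarithms. Theorem 3.1 shows that the threshold $n^{-1/4}$ applies to every unbiased estimator, and determines how it relaxes when some bias is allowed.

For means, Kamath et al. (2023) prove a trade-off between bias, accuracy and privacy. They also use analytic continuation to rule out exact unbiasedness under pure DP. Nikolov and Tang (2024) obtain variance bounds for unbiased mean estimators from divergence bounds, and our Lemma B.1 is of that type. Hillebrand et al. (2026) study unbiased post-processing of discrete Laplace noise. We know of no earlier trade-off between mean bias and accuracy for private medians.

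Several of our tools come from other areas:

- Bias ratios are standard in survey sampling (Cochran, 1977).
- Our estimator combines kernel quantile estimation (Sheather and Marron, 1990) with flat-top kernels (Politis and Romano, 1999).
- Complex-analytic bounds on generating polynomials appear in population recovery (Polyanskiy, Suresh and Wu, 2017).
- The difficulty of undoing Gaussian noise is classical (Fan, 1991). Our reduction of adaptive Gaussian measurements to a single one is in the spirit of Smith and Thakurta (2022).

## 3 Designing DP Estimators with Low Bias

From now on, $c$ and $C$ denote positive constants that depend only on $\Lambda$ and may change from line to line. **All results assume that $n$ is odd, $0<\rho\le1$, $0\le\beta\le1$, and $n\sqrt\rho\ge C_0$**, where $C_0=C_0(\Lambda)\ge10^4$ is sufficiently large. Put

$$a=\frac1{n\sqrt\rho},\qquad \bar a=a+\frac1{\sqrt n},\qquad L=\min\{n,\ln(e/\beta)\},$$

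with $L=n$ when $\beta=0$. Note that $1\le L\le n$ and $\beta\le e^{1-L}$.

### 3.1 The optimal trade-off

**Theorem 3.1.**

*(a) Every $\rho$-CDP estimator $M$ with $\mathrm{br}(M)\le\beta$ satisfies, at every $\Lambda$-regular $P$,*

$$\mathrm{err}(M,P)\ge c\,a\sqrt{1+\frac L{n\rho}}.$$

*(b) The estimator `FlatTop` of Section 4 depends only on $n,\rho,\beta$. It is $\sqrt{2\rho}$-DP, hence $\rho$-CDP, and has bias ratio at most $\beta$. At every $\Lambda$-regular $P$, its privacy error is at most $C\,a\sqrt{1+L/(n\rho)}$.*

Part (a) holds at each regular population, even for an estimator designed for that population. The theorem gives the following regimes.

| Bias requirement | Order of the least privacy error |
|---|---|
| $L\le n\rho$ | $1/(n\sqrt\rho)$ |
| $n\rho\le L\le n$ | $\sqrt L/(n^{3/2}\rho)$ |
| $L=n$, including $\beta=0$ | $1/(n\rho)$ |

Thus error $O(a)$ is possible exactly when $L=O(n\rho)$. Error of the order $n^{-1/2}$ of the sampling error is possible exactly when $L=O(n^2\rho^2)$.

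For small areas, the cost does not come from comparing with the mean of the sample median. It already appears under a weak condition on the bias about the population median.

**Proposition 3.1.** *Let $M$ be $\rho$-CDP. Suppose that for every continuous $P'$ on $[0,1]$ with a unique median, and $d\sim(P')^n$,*

$$|\mathbb EM(d)-\mathrm{med}(P')|\le2\,\|\mathrm{med}(d)-\mathrm{med}(P')\|_2 .$$

*Then $\mathrm{err}(M,P)\ge c\,a\,(1+1/\sqrt{n\rho})$ at every $\Lambda$-regular $P$.*

### 3.2 Why bias is hard to remove

Take a regular population and empty a window of probability $a$ near its median. This changes about $1/\sqrt\rho$ records of a sample, so a private estimator cannot reliably detect it. The sample median, however, now jumps by about $a$ when the majority of the records passes from one side of the gap to the other.

An unbiased estimator must reproduce this jump in its mean when one record changes. That requires noise of size $a/\sqrt\rho$, which privacy forces on the original population as well.

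An estimator that is allowed some bias can spread the jump over several ranks. We show that it must still match the sample median at all frequencies up to $\Omega\asymp\sqrt{L/n}$, viewed as a function of the number of records to the right of the gap. The jump can therefore be spread over only about $1/\Omega$ ranks, and the noise must have size $a\Omega/\sqrt\rho$. Our lower bounds use the bias constraint only at these populations with a single gap.

### 3.3 Limits of post-processing noisy counts

**Definition 3.1.** A *Gaussian-count estimator with budget $\rho$* accesses the data only through a bounded number of measurements $\sum_{j=1}^n f_i(d_j)+\mathcal N(0,I)$. Each vector-valued function $f_i$ may depend on earlier measurements and on internal randomness. On every run, $\sum_i\|f_i(x)-f_i(x')\|^2\le2\rho$ for all $x,x'\in[0,1]$, in the Euclidean norm.

Such estimators are $\rho$-CDP; we verify this in Appendix C. The class contains `CDFPostProcess`, `NoisyBinSearch` and `BinSearch+CDF` of Drechsler et al., followed by any post-processing of all their measurements.

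**Theorem 3.2.** *Let $M$ be a Gaussian-count estimator with budget $\rho$ and $\mathrm{br}(M)\le\beta$. If $L\ge C(1+n\rho)\ln(2+n\rho)$, then at every $\Lambda$-regular $P$,*

$$\mathrm{err}(M,P)\ge\bar a\,\exp\Big(\frac{cL}{1+n\rho}\Big).$$

The reason is that Gaussian measurements damp frequency $\omega$ by a factor of $\exp(-c\,\omega^2\min\{n,1/\rho\})$ or smaller. An estimator with low bias has to amplify these frequencies again.

## 4 Algorithm: Estimator Based on Flat-Top Weights, `FlatTop`

The estimator averages order statistics near the median and adds symmetric noise scaled to a smooth bound on the sensitivity. Its weights may be negative. They are chosen so that their Fourier transform is almost exactly one at low frequencies. Sampling then suppresses the high frequencies, whatever the population.

Fix a smooth even function $\chi:\mathbb R\to[0,1]$ that equals one on $[-2,2]$ and vanishes outside $[-3,3]$. Fix a sufficiently large absolute constant $C_1\ge1$. Put

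$$W_r(d)=d_{(m+r)}-d_{(m-r)},$$

where $d_{(i)}=0$ for $i<1$ and $d_{(i)}=1$ for $i>n$.

**Algorithm 1: `FlatTop`**

*Data:* $d\in[0,1]^n$. *Privacy parameter:* $\rho$. *Hyperparameter:* $\beta$.

1. Set $\Omega=\min\{1,\sqrt{\rho+C_1L/n}\}$, $q=\lfloor n/100\rfloor$ and $\tau=\sqrt\rho/8$.
2. If $\Omega=1$, set $w_0=1$. Otherwise, for $|j|\le q$, set
$$w_j\propto\binom{2q}{q+j}\int\chi(\omega/\Omega)\cos(j\omega)\,d\omega,$$
normalized so that $\sum_jw_j=1$. All other weights are zero.
3. Compute $g(d)=\sum_jw_jd_{(m+j)}$.
4. With $\bar w_r=\max_{|j|\ge r}|w_j|$ and $v_r=2(\bar w_r-\bar w_{r+1})$, compute
$$S(d)=\max_{0\le\ell\le n}e^{-\tau\ell}\sum_{r\ge0}v_rW_{r+1+\ell}(d).$$
5. Return $g(d)+S(d)Z/\tau$, where $Z$ has density $\frac32(1+|z|)^{-4}$.

The variable $Z$ has mean zero and variance one. When $\Omega=1$, the algorithm is a version of the smooth sensitivity median. Appendix A proves Theorem 3.1(b).

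## 5 Conclusion

Whether an accurate private median must be noticeably biased depends on $n\rho$. If $n\rho$ is small, any estimator with error $O(1/(n\sqrt\rho))$ adds more than one standard error of bias at some population. If $n\rho$ is large, the added bias can be made exponentially small at a constant-factor cost. An agency that needs very low bias should build it into the release, since removing it afterwards from an area's Gaussian counts can be exponentially more costly.

The results have limitations. We have not optimized the constants or evaluated `FlatTop` on data. The lower bounds cover pure and concentrated DP, and we make no claim for approximate DP. They concern estimates computed separately for each area, and do not cover corrections that pool information across areas. We also do not prove a matching upper bound for Theorem 3.2.

## References

- H. Asi and J. Duchi (2020). Near instance-optimality in differential privacy. arXiv:2005.10630.
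- M. Bun and T. Steinke (2016). Concentrated differential privacy: simplifications, extensions, and lower bounds. *TCC*.
- M. Bun and T. Steinke (2019). Average-case averages: private algorithms for smooth sensitivity and mean estimation. *NeurIPS*.
- W. Cochran (1977). *Sampling Techniques*, 3rd ed. Wiley.
- J. Drechsler, I. Globus-Harris, A. McMillan, J. Sarathy and A. Smith (2021). Non-parametric differentially private confidence intervals for the median. arXiv:2106.10333.
- C. Dwork, F. McSherry, K. Nissim and A. Smith (2006). Calibrating noise to sensitivity in private data analysis. *TCC*.
- J. Fan (1991). On the optimal rates of convergence for nonparametric deconvolution problems. *Annals of Statistics* 19.
- Q. Hillebrand, J. Imola, R. Pagh and S. Sejer (2026). Privacy by postprocessing the discrete Laplace mechanism. arXiv:2605.06502.
- G. Kamath, A. Mouzakis, M. Regehr, V. Singhal, T. Steinke and J. Ullman (2023). A bias-accuracy-privacy trilemma for statistical estimation. arXiv:2301.13334.
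- A. Nikolov and H. Tang (2024). General Gaussian noise mechanisms and their optimality for unbiased mean estimation. *ITCS*.
- K. Nissim, S. Raskhodnikova and A. Smith (2007). Smooth sensitivity and sampling in private data analysis. *STOC*.
- D. Politis and J. Romano (1999). Multivariate density estimation with general flat-top kernels of infinite order. *Journal of Multivariate Analysis* 68.
- Y. Polyanskiy, A. T. Suresh and Y. Wu (2017). Sample complexity of population recovery. *COLT*.
- S. Sheather and J. Marron (1990). Kernel quantile estimators. *JASA* 85.
- A. Smith and A. Thakurta (2022). Fully adaptive composition for Gaussian differential privacy. arXiv preprint.
- C. Tzamos, E.-V. Vlatakis-Gkaragkounis and I. Zadik (2020). Optimal private median estimation under minimal distributional assumptions. arXiv:2011.06202.

# Appendix

For a statistic $g$, let $LS_g(d)$ be the supremum of $|g(d)-g(d')|$ over neighbors $d'$ of $d$.

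## A Details: Estimator based on flat-top weights, `FlatTop`

### A.1 Privacy

**Lemma A.1.** *`FlatTop` is $\sqrt{2\rho}$-DP.*

*Proof.* If $d'$ is a neighbor of $d$, then $d_{(i-1)}\le d'_{(i)}\le d_{(i+1)}$. Since $|w_j|\le\frac12\sum_{r\ge|j|}v_r$,

$$LS_g(d)\le\sum_{r\ge0}\frac{v_r}2\sum_{|j|\le r}\big(d_{(m+j+1)}-d_{(m+j-1)}\big)\le\sum_{r\ge0}v_rW_{r+1}(d)\le S(d).$$

Also $W_r(d')\le W_{r+1}(d)$, and $W_r=1$ for $r\ge m$. Hence $0<S(d')\le e^\tau S(d)$.

With $s=S(d)/\tau$, the output density is $\frac32s^3(s+|z-g(d)|)^{-4}$. Replacing $g(d)$ by $g(d')$ changes its logarithm by at most $4\tau$. Then replacing $S(d)$ by $S(d')$ changes it by at most $7\tau$. The total is $11\tau\le\sqrt{2\rho}$. ∎

### A.2 Bias

Constants in this subsection are absolute. Write $\hat w(\omega)=\sum_jw_je^{ij\omega}$.

**Lemma A.2.** *Suppose $\Omega<1$. Then*

$$|w_j|\le C\Omega(1+\Omega|j|)^{-3}e^{-j^2/(2q)}.\tag{2}$$

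*Moreover, $|\hat w-1|\le1$ everywhere, and $|\hat w-1|\le Ce^{-cn\Omega^2}$ on $[-\Omega,\Omega]$.*

*Proof.* Let $\Theta$ have density proportional to $\cos^{2q}(\theta/2)$ on $[-\pi,\pi]$. This density is at most $C\sqrt q\,e^{-q\theta^2/4}$, so $\delta:=\Pr(|\Theta|>\Omega)\le Ce^{-cn\Omega^2}$. Since $n\Omega^2\ge C_1$, we have $\delta\le1/2$. For $|j|\le q$,

$$\mathbb Ee^{ij\Theta}=\binom{2q}{q+j}\Big/\binom{2q}q=\prod_{l=1}^{|j|}\Big(1-\frac{2l-1}{q+l}\Big)\le e^{-j^2/(2q)},$$

and the expectation vanishes for $|j|>q$.

Let $\chi_\Omega$ be the $2\pi$-periodic extension of $\chi(\cdot/\Omega)$, with Fourier coefficients $k_j$. Smoothness of $\chi$ gives $|k_j|\le C\Omega(1+\Omega|j|)^{-3}$. The weights are proportional to $k_j\mathbb Ee^{ij\Theta}$, so

$$\hat w(\omega)=\frac{\mathbb E\chi_\Omega(\omega+\Theta)}{\mathbb E\chi_\Omega(\Theta)}.$$

The numerator lies in $[0,1]$ for all $\omega$, and in $[1-\delta,1]$ for $|\omega|\le\Omega$. The denominator lies in $[1-\delta,1]$. All claims follow. ∎

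**Lemma A.3.** *The bias ratio of `FlatTop` is at most $\beta$.*

*Proof.* The noise has mean zero, so it suffices to consider $g$. If $\Omega=1$, then $g=\mathrm{med}$. Suppose $\Omega<1$, which implies $L=\ln(e/\beta)$. Define

$$\pi_j(p)=\Pr(\mathrm{Bin}(n,p)\ge m-j),\qquad D(p)=\sum_jw_j\pi_j(p)-\pi_0(p).$$

If $P$ has CDF $F$, then $\Pr(d_{(m+j)}>x)=\pi_j(1-F(x))$. Therefore

$$\mathbb Eg(d)-\mu_n(P)=\int_0^1D(1-F(x))\,dx.\tag{3}$$

The weights are even and sum to one, so $D(1-p)=-D(p)$. We bound $D$ in two ways.

*A tail bound.* For $0<p\le1/2$, set

$$\lambda=\ln\frac{1-p}p,\qquad \psi=\min\{\lambda,\lambda^2\},\qquad \Psi=n\ln\cosh(\lambda/2)\ge n\psi/9.$$

We have

$$\Pr(\mathrm{Bin}(n,p)=l)=\Pr(\mathrm{Bin}(n,\tfrac12)=l)\,e^{-\Psi-\lambda(l-n/2)}.$$

This gives $\pi_j(p)\le e^{-\Psi+\lambda|j|}$. By Chebyshev's inequality and symmetry, it also gives $\pi_0(p)\ge\frac38e^{-\Psi-\lambda\sqrt n}$.

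For $|j|\le q$ we have $\lambda|j|-j^2/(2q)\le n\psi/100$. Since $n\ge10^4$, we have $\lambda\sqrt n\le n\psi/100+25$. Thus

$$e^{-j^2/(2q)}\,\frac{\pi_j(p)}{\pi_0(p)^{3/4}}\le Ce^{-n\psi/36+n\psi/50}\le C.$$

By (2),

$$|D(p)|\le C\pi_0(p)^{3/4}\qquad(p\le1/2).\tag{4}$$

*A uniform bound.* For $p\le1/2-\Omega/4$, Hoeffding's inequality and (4) give $|D(p)|\le Ce^{-cn\Omega^2}$.

For $|p-1/2|\le\Omega/4$, use $\pi_j'(p)=n\Pr(\mathrm{Bin}(n-1,p)=m-1-j)$. On this range, $|1-p+pe^{i\omega}|\le e^{-c\omega^2}$ for $|\omega|\le\pi$. Parseval's identity and Lemma A.2 give

$$|D'(p)|\le\frac n{2\pi}\int_{-\pi}^{\pi}|\hat w(\omega)-1|\,|1-p+pe^{i\omega}|^{n-1}d\omega\le C\sqrt n\,e^{-cn\Omega^2}.$$

Integrate from $D(1/2)=0$, and absorb the factor $\Omega\sqrt n$ by decreasing $c$. This shows that $|D|\le Ce^{-cn\Omega^2}$ on all of $[0,1]$.

*Combining the bounds.* A geometric mean of the uniform bound and (4), with weights $1/9$ and $8/9$, yields

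$$|D|\le Ce^{-cn\Omega^2}\min\{\pi_0,1-\pi_0\}^{2/3}.$$

At $p=1-F(x)$, Chebyshev's inequality for the sample median bounds this minimum by $\min\{1,\sigma_n(P)^2/(x-\mu_n(P))^2\}$. The $2/3$ power of that function has integral $8\sigma_n(P)$ over the real line. By (3), the bias ratio is at most $Ce^{-cC_1L}$. For large $C_1$ this is at most $e^{-L}\le\beta$. ∎

### A.3 Accuracy

**Lemma A.4.** *Let $\sqrt\rho\le\Omega\le1$. Suppose weights supported on $|j|<m$ sum to one and satisfy $|w_j|\le C\Omega(1+\Omega|j|)^{-3}$. Then Steps 3–5 of Algorithm 1 have privacy error at most $C\Omega/(n\rho)$ at every $\Lambda$-regular $P$.*

*Proof.* Let $A(d)=\max_{r\ge1}W_r(d)/r$. We have $\sum_rv_r=2\bar w_0\le C\Omega$ and $\sum_r(r+1)v_r=2\sum_r\bar w_r\le C$. Hence

$$S(d)\le C\max_{\ell\ge0}e^{-\tau\ell}(1+\Omega\ell)A(d)\le C\Omega A(d)/\sqrt\rho,$$

$$|g(d)-\mathrm{med}(d)|\le\sum_j|j|\,|w_j|\,A(d)\le CA(d)/\Omega\le C\Omega A(d)/\rho.$$

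It remains to show that $\|A(d)\|_2\le C/n$.

Write $d_i=Q(u_i)$ with $u_i$ independent and uniform. For $r<m$, $W_r(u)$ has the $\mathrm{Beta}(2r,n+1-2r)$ distribution, and otherwise it equals one. So its mean is at most $2r/n$ and its variance is at most $2r/n^2$. Therefore

$$\|A(u)\|_2\le2\Big\|\max_{l\ge0}2^{-l}W_{2^l}(u)\Big\|_2\le\frac4n+\frac2n\sum_{l\ge0}2^{(1-l)/2}\le\frac Cn.$$

If $u_{(m)}\in[0.4,0.6]$, then $A(d)\le7\Lambda A(u)$ by (1). The complementary event has probability at most $2e^{-n/50}$, and $A(d)\le1$ always. ∎

Lemmas A.1–A.4 prove Theorem 3.1(b). Equal weights on $|j|\le1/\sqrt\rho$ in Lemma A.4 give the error $O(a)$ quoted in the introduction for estimators with no bias constraint.

## B Details: Lower bound for all private estimators

Fix a $\Lambda$-regular $P$ with quantile function $Q$, and a $\rho$-CDP estimator $M$. Write $V=\mathrm{err}(M,P)$, which we may assume is finite. Randomly permuting the input preserves privacy, bias and error, so we may assume that $M$ is symmetric in the records.

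In this appendix and the next, put

$$g(x)=\mathbb EM(x),\qquad e(x)=\|M(x)-\mathrm{med}(x)\|_2,\qquad h=g-\mathrm{med},$$

where the expectations are over $M$ alone.

### B.1 Privacy limits the sensitivity of the mean

**Lemma B.1.** *Let the fixed datasets $x,y$ differ in at most $4/\sqrt\rho$ records. For every $z\in\mathbb R$,*

$$\|M(y)-z\|_{4/3}\le C\|M(x)-z\|_2,\qquad LS_g(y)\le C\sqrt\rho\,\|M(x)-z\|_2.$$

*Proof.* By Lemma 2.1, the density of $M(y)$ with respect to $M(x)$ has third moment at most $e^{96}$. Hölder's inequality gives the first bound.

Let $y'$ be a neighbor of $y$, and let $R$ be the density of $M(y')$ with respect to $M(y)$. Under $M(y)$, privacy gives $\mathbb ER^\lambda\le e^{\rho\lambda(\lambda-1)}$ for $\lambda\ge1$ and for $\lambda\le0$. Convexity gives

$$|R-1|\le e^{|\ln R|}-1\le\sqrt\rho\,e^{|\ln R|/\sqrt\rho}.$$

Taking $\lambda=\pm4/\sqrt\rho$ shows that $\mathbb E(R-1)^4\le2e^{20}\rho^2$. The second bound follows from $|g(y')-g(y)|\le\|M(y)-z\|_{4/3}\|R-1\|_4$. ∎

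The same use of Hölder's inequality at distance $n$ shows that $g$ is bounded. So all expectations of $g$ below exist.

### B.2 Populations with a gap

For $t,p\in[0.45,0.55]$, let $P_t^-$ and $P_t^+$ be the images under $Q$ of the uniform distributions on $[0,t-a/2]$ and $[t+a/2,1]$. We call draws from them *left* and *right* records. They are separated by a gap of length at least $a/\Lambda$. Define the continuous populations

$$P_{t,p}=(1-p)P_t^-+pP_t^+,\qquad P_t=P_{t,1-t}.$$

The quantile function of $P_{t,p}$ is $Q\circ\varphi$. Here $\varphi(0)=0$, $\varphi(1)=1$, and $\varphi$ is piecewise linear with slopes in $[0.8,1.25]$ and one jump of size $a$ at $1-p$. In particular, $\varphi(1/2)\in[0.4,0.6]$.

The median $U$ of $n$ uniform variables has $\mathbb E(U-1/2)^2\le1/(4n)$. The jump can lie between $U$ and $1/2$ only if $|U-1/2|\ge|p-1/2|$. By (1) and Chebyshev's inequality, for $y\sim P_{t,p}^n$,

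$$\|\mathrm{med}(y)-Q(\varphi(\tfrac12))\|_2\le\frac C{\sqrt n}+Ca\min\Big\{1,\frac1{\sqrt n\,|p-1/2|}\Big\}\le C\bar a.\tag{5}$$

We couple $x\sim P^n$ and $y\sim P_t^n$ as follows. Draw independent uniform variables $u_i$ and fair signs $\xi_i$, and set $x_i=Q(u_i)$. If $|u_i-t|\ge a/2$, set $y_i=x_i$. Otherwise draw $y_i$ afresh from $P_t^+$ or $P_t^-$, according to $\xi_i$. Almost surely,

$$y_i\text{ is a right record}\iff u_i+\xi_ia/2>t.\tag{6}$$

**Lemma B.2.** *Under this coupling,*

$$LS_g(y)\le C\sqrt\rho\;\mathbb E[e(x)\mid y]\quad\text{almost surely},\tag{7}$$

$$\|g(y)-\mathbb Eg(y)\|_2\le C\sqrt{n\rho}\;V.\tag{8}$$

*Also, for each $z\in\mathbb R$, $\|M(y)-z\|_{4/3}\le C\|M(x)-z\|_2$, with norms taken over both the data and $M$.*

*Proof.* Given $y$, each record was redrawn with probability $a/(2t)$ or $a/(2(1-t))$. Both are at most $2a$. By Markov's inequality, with conditional probability at least $1/2$, the datasets differ in at most $4an=4/\sqrt\rho$ records.

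Averaging Lemma B.1 over this event gives (7). Together with Jensen's inequality, it also gives the last claim. Finally, (8) follows from the Efron–Stein inequality, (7) and $\mathbb Ee(x)^2=V^2$. ∎

*Proof of Proposition 3.1.* Take $t=1/2$ and $p_\pm=1/2\pm z/\sqrt n$, where $z\ge1$ is a large constant depending on $\Lambda$. For large $C_0$, both $p_\pm$ lie in $[0.45,0.55]$.

The populations $P_{t,p_\pm}$ have unique medians, which differ by at least $(a+z/\sqrt n)/\Lambda$. By (5), the root mean squared error of the sample median under either population is at most $(C/z)(a+z/\sqrt n)$. For large $z$, the hypothesis therefore forces the two means of $M$ to differ by at least $\bar a/(2\Lambda)$.

The density of $P_{t,p_\pm}^n$ with respect to $P_t^n$ has second moment $(1+4z^2/n)^n\le e^{4z^2}$. By Cauchy–Schwarz and (8), the two means differ by at most $C\sqrt{n\rho}\,V$. Hence

$$V\ge\frac{c\,\bar a}{\sqrt{n\rho}}=c\,a\Big(1+\frac1{\sqrt{n\rho}}\Big).\qquad∎$$

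### B.3 Low bias forces agreement at low frequencies

Let $N$ be the number of right records in $y$, and let $N'$ be the number among its first $n-1$ records. For a statistic $f$, define

$$\Delta f(y)=\int f(y_1,\dots,y_{n-1},v)\,(P_t^+-P_t^-)(dv).$$

Set

$$\Omega_0=\tfrac1{100}\sqrt{L/n},\qquad B=\bar a+\sqrt{n\rho}\,V.$$

**Lemma B.3.** *Suppose $\mathrm{br}(M)\le\beta$ and $|t-1/2|\le0.01$. For $y\sim P_t^n$ and real $|\omega|\le\Omega_0$,*

$$\big|\mathbb E[e^{i\omega N}h(y)]\big|\le CBe^{-L/4},\qquad\big|\mathbb E[e^{i\omega N'}\Delta h(y)]\big|\le\frac{CB}{\sqrt n}\,e^{-L/4}.$$

*Proof.* Let $p_0=1-t$, and consider the polynomial

$$H(p)=\mathbb E\Big[h(y)\Big(\frac p{p_0}\Big)^N\Big(\frac{1-p}{1-p_0}\Big)^{n-N}\Big].$$

For real $p$ with $|p-p_0|\le0.04$, this is the added bias at $P_{t,p}$. By (5), $|H(p)|\le C\bar ae^{-L}$ for these $p$.

Combining the case $p=p_0$ with (5) and (8) gives $\|h(y)\|_2\le CB$. By Cauchy–Schwarz, for every complex $p$,

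$$|H(p)|\le CB\Big(1+\frac{|p-p_0|^2}{p_0(1-p_0)}\Big)^{n/2}\le CBe^{3n|p-p_0|^2}.$$

Take the disc of radius $r=4\Omega_0\le0.04$ about $p_0$, and split it along its real diameter. In either half, at points within $r/2$ of $p_0$, the diameter has harmonic measure at least $1-\frac4\pi\arctan\frac12>\frac13$. Since $\ln|H|$ is subharmonic,

$$|H(p)|\le CBe^{-L/3+3nr^2}\le CBe^{-L/4}\qquad\text{for }|p-p_0|\le2\Omega_0.$$

Cauchy's estimate and $L\ge1$ then give $|H'(p)|\le C\sqrt n\,Be^{-L/4}$ for $|p-p_0|\le\Omega_0$.

Put $\zeta=1-p_0+p_0e^{i\omega}$ and $p_\omega=p_0e^{i\omega}/\zeta$. Then $1/2\le|\zeta|\le1$ and $|p_\omega-p_0|\le|\omega|/2$. Expanding over the sides of the records, and using the symmetry of $h$, gives

$$\mathbb E[e^{i\omega N}h]=\zeta^nH(p_\omega),\qquad\mathbb E[e^{i\omega N'}\Delta h]=\frac{\zeta^{n-1}}nH'(p_\omega).$$

Both claims follow. ∎

### B.4 Proof of Theorem 3.1(a)

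An estimator with bias ratio at most one satisfies the hypothesis of Proposition 3.1. This settles the case $L\le C_2(1+n\rho)$ for any constant $C_2$.

So let $L>C_2(1+n\rho)$, with $C_2=C_2(\Lambda)$ large. We must show that $V\ge ca\sqrt{L/(n\rho)}$. We may assume $V\le a\sqrt{L/(n\rho)}$, and then $B\le3a\sqrt L$.

Consider the Fejér kernel

$$J(j)=\Big(\frac{\sin(\Omega_0j/2)}{\Omega_0j/2}\Big)^2,\qquad J(0)=1.$$

It is nonnegative, satisfies $\sum_{j\in\mathbb Z}J(j)\le C/\Omega_0$, and is the characteristic function of a distribution on $[-\Omega_0,\Omega_0]$. For $|t-1/2|\le n^{-1/2}$ and $y\sim P_t^n$, put $J_t=J(N'-m+1)$. Lemma B.3 gives

$$|\mathbb E[J_t\Delta h]|\le\frac{Ca}{\sqrt n}\sqrt L\,e^{-L/4}.$$

We always have $\Delta\mathrm{med}\ge0$. If $N'=m-1$, the last record decides on which side of the gap the median lies, so $\Delta\mathrm{med}\ge a/\Lambda$. This event has probability

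$$\binom{2m-2}{m-1}\big(t(1-t)\big)^{m-1}\ge\frac c{\sqrt n}.$$

Hence $\mathbb E[J_t\Delta\mathrm{med}]\ge ca/\sqrt n$. For large $C_2$, the same bound holds for $g=\mathrm{med}+h$, with a smaller $c$.

Now $|\Delta g(y)|\le2LS_g(y)$, and $J_t$ is a nonnegative function of $y$. So (7) yields

$$\frac{ca}{\sqrt n}\le\mathbb E[J_t\Delta g]\le C\sqrt\rho\;\mathbb E[J_t\,e(x)].$$

Integrate over $|t-1/2|\le n^{-1/2}$, using the same $u_i$ and $\xi_i$ for all $t$. By Cauchy–Schwarz,

$$\frac{ca}n\le C\sqrt\rho\;V\,\Big\|\int J_t\,dt\Big\|_2.\tag{9}$$

By (6), $N'$ counts the variables $u_i+\xi_ia/2$, $i<n$, that exceed $t$. These variables are i.i.d., and their CDF equals the identity on $[a/2,1-a/2]$. So the set of $t$ in our range with $N'=j$ has length at most one spacing of $n-1$ uniform variables. Such a spacing has $L^2$ norm at most $\sqrt2/n$. Therefore

$$\Big\|\int J_t\,dt\Big\|_2\le\frac{\sqrt2}n\sum_jJ(j)\le\frac C{n\Omega_0}.$$

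By (9), $V\ge ca\Omega_0/\sqrt\rho$, as required. ∎

## C Details: Lower bound for Gaussian counts

We first record a fact about adaptive measurements. Suppose that $b\in\mathbb R^s$ is observed through $Z_i=A_ib+\mathcal N(0,I)$, where each matrix $A_i$ is determined by earlier observations and $G=\sum_iA_i^{\mathsf T}A_i\preceq I$ on every run.

Append one measurement with matrix $(I-G)^{1/2}$. The density of the extended transcript with respect to its law at $b=0$ is

$$\exp\big(\langle b,T\rangle-\|b\|^2/2\big),\qquad T=\sum_iA_i^{\mathsf T}Z_i,\tag{10}$$

where the sum includes the extra measurement. This density has mean one for every real $b$. Hence $T\sim\mathcal N(0,I)$ at $b=0$, and $T\sim\mathcal N(b,I)$ in general.

For a Gaussian-count estimator, two neighboring datasets correspond to $s=1$ and $b\in\{0,\sqrt{2\rho}\}$. By (10), their extended transcripts have Rényi divergence $\rho\alpha$. So the estimator is $\rho$-CDP, and Appendix B applies.

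From now on, let $t=1/2$ and $y\sim P_t^n$. Let $\mu$ be the midpoint of the gap and $\Gamma\ge a/\Lambda$ its length.

**Lemma C.1.** *Let $M$ be a Gaussian-count estimator with budget $\rho$, and put $s=\min\{n,\lceil1/\rho\rceil\}$. For $|\omega|\le1$,*

$$\big|\mathbb E[e^{i\omega N}(g(y)-\mu)]\big|\le C(V+\bar a)e^{-cs\omega^2}.$$

*Proof.* Generate each record by drawing a left value $y_j^-$, a right value $y_j^+$ and a fair sign $b_j$ that selects one of them. Condition on all these values, on the signs $b_j$ with $j>s$, and on the internal randomness of $M$.

After subtracting a known vector, measurement $i$ has the form $A_ib+\mathcal N(0,I)$ with $b=(b_1,\dots,b_s)$. Column $j$ of $A_i$ is $(f_i(y_j^+)-f_i(y_j^-))/2$. Thus $\operatorname{tr}G\le s\rho/2\le1$, and (10) applies.

Let $\mathcal F$ be generated by the conditioned variables and the extended transcript. Given $\mathcal F$, the signs $b_1,\dots,b_s$ are independent with means $\tanh T_j$. So $Y=\mathbb E[e^{i\omega N}\mid\mathcal F]$ satisfies

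$$|Y|^2=\prod_{j=1}^s\Big(1-\frac{\sin^2(\omega/2)}{\cosh^2T_j}\Big).$$

The $T_j$ are independent, and each is distributed as a fair sign plus a standard normal variable. Hence $\mathbb E|Y|^4\le\mathbb E|Y|^2\le e^{-cs\omega^2}$.

The output $M(y)$ is $\mathcal F$-measurable. By Hölder's inequality, the expectation in the lemma has modulus at most $\|M(y)-\mu\|_{4/3}\|Y\|_4$. Finally, Lemma B.2 and (1) give

$$\|M(y)-\mu\|_{4/3}\le C\|M(x)-\mu\|_2\le C(V+\bar a).\qquad∎$$

*Proof of Theorem 3.2.* Choose a smooth function $\eta\ge0$, supported in $(1/2,1)$, with $\int\eta(\xi)\xi^{-1}d\xi=1$. Put

$$\kappa(v)=\int\eta(\xi)\sin(\xi v)\,d\xi.$$

Then $\kappa$ is an odd Schwartz function with $\int_0^\infty\kappa=1$. Let $\Omega_1=c_3\Omega_0$ for a small absolute constant $c_3\le1$, and define

$$X=\Omega_1\,\kappa\big(\Omega_1(N-n/2)\big).$$

We bound $\mathbb E[X(\mathrm{med}(y)-\mu)]$ from below and from above.

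*From below.* Given $N=j\ge m$, the median is the $(j-m+1)$-th smallest of $j$ right records. On the quantile scale, its expected distance from the gap is at most $(j-m+1)/(j+1)$. The case $j<m$ is symmetric. By (1),

$$\mathrm{med}(y)-\mu=\frac\Gamma2\operatorname{sign}(N-n/2)+R,\qquad\mathbb E\big[|R|\;\big|\;N\big]\le\frac{C|N-n/2|}n.$$

Let $p_*=\Pr(N=m)\asymp n^{-1/2}$. For every integer $j$,

$$1-\frac{C(j-n/2)^2}n\le\frac{\Pr(N=j)}{p_*}\le1.$$

Comparing the sum over $j\ge m$ with $\int_0^\infty\kappa$ gives

$$\mathbb E[X(\mathrm{med}(y)-\mu)]\ge p_*\Gamma\Big(1-C'\Omega_1-\frac{C'}{n\Omega_1^2}\Big)-\frac{Cp_*}{n\Omega_1},$$

where $C'$ is absolute. The term $C'\Omega_1$ is small by the choice of $c_3$. We also have $n\Omega_1^2\asymp L$ and $1/(n\Omega_1)\asymp a\sqrt{n\rho/L}$. The hypothesis on $L$ therefore yields

$$\mathbb E[X(\mathrm{med}(y)-\mu)]\ge\frac{ca}{\sqrt n}.\tag{11}$$

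*From above.* The variable $X$ is an integral of $e^{i\omega N}$ over $\Omega_1/2\le|\omega|\le\Omega_1$, against a complex measure of total variation at most $C\Omega_1$. Write $\mathrm{med}-\mu=(g-\mu)-h$, and apply Lemmas C.1 and B.3. Together with (11), this gives

$$\frac{ca}{\sqrt n}\le C\Omega_1\Big((V+\bar a)e^{-cs\Omega_1^2}+Be^{-L/4}\Big).$$

*Conclusion.* Put $\nu=L/(1+n\rho)$. Since $s\ge n/(1+n\rho)$, both exponentials are at most $e^{-c\nu}$. Moreover,

$$\Omega_1\sqrt n\le\sqrt L,\qquad \bar a=a(1+\sqrt{n\rho}),\qquad B\le(1+\sqrt{n\rho})(V+\bar a).$$

It follows that

$$\bar a\le C\sqrt\nu\,(1+n\rho)^{3/2}(V+\bar a)\,e^{-c\nu}.$$

When $\nu\ge C\ln(2+n\rho)$ with $C$ large, this implies $V+\bar a\ge2\bar ae^{c\nu/2}$. Hence $V\ge\bar ae^{c\nu/2}$. ∎
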